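\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Pc}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\mo}{\mathsf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
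\DeclareMathOperator{\Lip}{Lip}

\title{Convergence Rates for the Regularized Radon--Wasserstein Flow\\ and Its Random-Direction Particle Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hess-Childs, Slep\v cev and Xu proved that the Regularized Radon--Wasserstein (RRW) gradient flow converges weakly to a quadratically confined target, with no rate. We remove the confinement hypothesis from this theorem. Under the original hypotheses we bound the total time that the flow spends at $1$-Wasserstein distance greater than $\delta$ from the target. For a Gaussian kernel and a potential that is strongly convex at infinity, the bound is $\exp(C\delta^{-2})$, which we show is sharp up to the value of $C$. For Mat\'ern kernels it is polynomial. We then treat the algorithm itself, which uses $n$ particles, a fixed step, and one random direction per step. After $n$ steps of size about $1/\log n$, its average entropy dissipation is $O((\log n)^3/n)$ with high probability. For a Mat\'ern kernel its average Wasserstein error is at most $n^{-1/(d+5)+o(1)}$, while no $n$ points can do better than order $n^{-1/d}$. Finally, for the standard Gaussian target we find a second gradient-flow structure, and deduce last-iterate bounds in sliced Wasserstein distance for which neither the number of particles nor the step size depends on the dimension.
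\end{abstract}

\begin{quote}\textbf{MSC 2020:} 65M75, 35Q62, 35B40, 65C35, 49Q22\end{quote}

\section{Introduction}

An interacting-particle sampler approximates a density $\pi\propto e^{-U}$ on $\R^d$ by moving a cloud of points along a gradient flow of the Kullback--Leibler divergence $\F$. The best known example is Stein Variational Gradient Descent (SVGD)~\cite{LW}. Hess-Childs, Slep\v cev and Xu~\cite{HSX} recently proposed a sampler whose interactions are computed on one-dimensional projections, so that a step with $n$ particles costs $O(nd)$ operations. It discretizes the Regularized Radon--Wasserstein (RRW) flow
\begin{equation}\label{eq:flow}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad
v_t(x)=-\fint_{\Sp}\theta\,k*\Big(\frac{k'*R^\theta\rho_t+k*R^\theta(\rho_t\nabla_\theta U)}{k*R^\theta\rho_t+\eps}\Big)(x\cdot\theta)\,d\theta ,
\end{equation}
where $R^\theta$ is the pushforward by $x\mapsto x\cdot\theta$ and $k$ is a kernel on the line.

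Their long-time result~\cite[Theorem 5.9]{HSX} says that $\rho_t\to\pi$ weakly. It requires that $\eps>0$, $\nabla U$ is Lipschitz, $U$ grows quadratically, $\hat k$ has no zeros, and $\F(\rho_0)<\infty$. The proof is by compactness and gives no rate. The algorithm is tied to~\eqref{eq:flow} only on bounded time intervals, in the limit of many particles and vanishing step size.

This paper makes that theorem quantitative, shows that the resulting rate is optimal for the Gaussian kernel used in the experiments of~\cite{HSX}, and extends the theorem to the algorithm. We never compare the algorithm with the flow. Instead we use that a step in a \emph{single} direction is already a descent step for the entropy. It involves the particles only through their projections and directional scores, and for a random direction the latter are of size one even when $d$ is large.

Our results have three limitations. For general targets, the rates hold outside a controlled set of times, or on average, and the constants depend on $\eps>0$. Rates at a prescribed time are proved only for the standard Gaussian target with a Gaussian kernel and $\eps=0$. For Mat\'ern kernels, the exponents in the upper and lower bounds for the flow differ by a factor that tends to two as $d\to\infty$.

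\subsection{Outline}

Section~\ref{sec:setup} defines the dynamics and records the entropy balance. The results are in Section~\ref{sec:theory}. Theorem~\ref{thm:main} is the strengthened long-time convergence theorem, for both the flow and its fixed-step random-direction discretization. Theorem~\ref{thm:lower} gives lower bounds. Theorem~\ref{thm:particles} and Corollary~\ref{cor:particles} concern finitely many particles, and Theorem~\ref{thm:gauss} gives the last-iterate bounds. Appendix~\ref{app:static} proves the inequalities that convert entropy dissipation into Wasserstein distance.

\subsection{Related work}

We know of no earlier convergence rate for the RRW flow or its discretizations. Several of our tools come from the study of SVGD. Mean-field descent lemmas are due to Korba et al.~\cite{KSALG} and Salim, Sun and Richt\'arik~\cite{SSR}. Liu, Ghosh, Lu and Nowicki~\cite{LGLN} observed that smoothness of $U$ alone lets the entropy control the score, which we also use. Stein discrepancies are converted into distances, through the Poisson equation and mollification, in~\cite{GM,GDVM,KBGM}. Appendix~\ref{app:static} follows that strategy.

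For finitely many particles we build on the idea of Banerjee, Balasubramanian and Ghosal~\cite{BBG} of tracking the joint law relative to $\pi^{\otimes n}$. They obtain squared Stein discrepancy $O(1/n)$ for SVGD, and Wasserstein rates $n^{-c/d}$, with a small constant $c$, in continuous time. The best discrete-time result we know of~\cite{LGLN} reaches the level $1/n$ in expectation, after $n^2$ steps of size $1/n$. We use a pathwise exponential form of the argument. It gives high-probability bounds and controls the particles along the way, which is what permits steps of size $1/\log n$. The algorithms and discrepancies differ, so this comparison is only indicative. Balasubramanian~\cite{Bal} applies the joint entropy to velocities normalized by a kernel density estimate, and needs control of the reciprocal of that estimate. Lemma~\ref{lem:gauss} bounds the analogous self-interaction term for every configuration.

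Last-iterate rates are scarcer. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} prove them for mean-field SVGD with Riesz kernels on the torus, near equilibrium except in the Coulomb case. The device of pairing the entropy with a second monotone energy was used by Cozzi and Santambrogio~\cite{CS} for the sliced-Wasserstein flow toward a Gaussian; see~\cite{TBN} for related rates in discrete time. Teolis and de Hoop~\cite{TdH} use it for SVGD with a kernel built from the target on a compact manifold, and get a particle error $(\log n)^{-1/2}$. We show that the RRW dynamics has such an energy when the target is Gaussian, and our particle error is polynomial in $1/n$ and independent of $d$. Oscillatory perturbations give lower bounds for linearized SVGD in~\cite{CCCF} and for drifting flows in~\cite{SA}. We use the same kind of data, and control the nonlinear flow by an entropy comparison.

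\subsection{Notation}
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\Pc_2(\R^d)$ is the set of probability measures with $\mo(\mu):=1+\int|x|^2d\mu<\infty$. We write $\W_p$ for the $p$-Wasserstein distance and $\mu(f)=\int f\,d\mu$.
\item $\gamma$ is the standard Gaussian on $\R^d$, and $\F(\mu)=\mathrm{KL}(\mu\,|\,\pi)$. The \emph{entropy inequality} is $\mu(f)\le \mathrm{KL}(\mu\,|\,\pi)+\log\pi(e^f)$.
\item $\nabla_\theta=\theta\cdot\nabla$, $\fint$ is the average over $\Sp$, and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$.
\item $\A v=\nabla\cdot v-\nabla U\cdot v$ and $\Lc\phi=\Delta\phi-\nabla U\cdot\nabla\phi$.
\item $B_R$ is the centered ball of radius $R$. We fix a radial $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$, and put $\chi_R=\chi(\cdot/R)$.
\item $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert--Schmidt norms of a matrix.
\end{itemize}

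\section{The RRW dynamics and their dissipation}\label{sec:setup}

\subsection{Assumptions}

The following two hypotheses are in force throughout.

\begin{assumption}\label{ass:U}
$\nabla U$ is $L$-Lipschitz and $e^{-U}$ is integrable. We normalize $U$ so that $\pi=e^{-U}$.
\end{assumption}

\begin{condition}\label{cond:k}
The kernel $k$ is even, positive, and belongs to $W^{1,1}(\R)\cap C_b^2(\R)$.
\end{condition}

Except in Subsection~\ref{sec:gauss} we take $\eps>0$. Wasserstein rates will require one of the following, for some $a>0$ and $R_0\ge0$:
\begin{align}
&U(x)\ge a|x|^2-R_0\quad\text{for all }x,\tag{Q}\label{Q}\\
&(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge a|x-y|^2\quad\text{whenever }|x-y|\ge R_0.\tag{C}\label{C}
\end{align}
Assumption~\ref{ass:U}, Condition~\ref{cond:k} and~\eqref{Q} together are the setting of~\cite{HSX}. Strong convexity at infinity~\eqref{C} implies~\eqref{Q}, with other constants, and allows multimodal targets. When $\hat k$ has no zeros we set
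\begin{equation}\label{eq:Psi}
\Psi(N):=N^{2d+5}\max_{|s|\le N}|\hat k(s)|^{-2}.
\end{equation}
We say that $k$ has \emph{order} $r>3$ if $|\hat k(s)|$ lies between two positive multiples of $(1+|s|)^{-r}$. For example, the Mat\'ern kernel $(1+|p|)e^{-|p|}$ has order $4$. The \emph{Gaussian kernel of bandwidth $b$} is the density of $N(0,b^2)$.

\subsection{The flow and the stochastic descent scheme}

For $\mu\in\Pc_2(\R^d)$ and $\theta\in\Sp$ define
\[
h^\theta(p)=\int\big(k'(p-x\cdot\theta)+k(p-x\cdot\theta)\nabla_\theta U(x)\big)\,d\mu(x),\qquad g^\theta=k*R^\theta\mu+\eps,
\]
and let $u^\theta=h^\theta/g^\theta$ and $w^\theta=w^\theta_\mu=k*u^\theta$. We drop the superscript when $\theta$ is fixed. The \emph{dissipation} $\I$ and the size $\sigma_\theta$ of the directional score are given by
\[
\I_\theta(\mu)=\int_\R (u^\theta)^2g^\theta\,dp,\qquad \I(\mu)=\fint\I_\theta(\mu)\,d\theta,\qquad \sigma_\theta(\mu)^2=\int|\nabla_\theta U|^2\,d\mu .
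\]

The velocity in~\eqref{eq:flow} is $v_t(x)=-\fint\theta\, w^\theta_{\rho_t}(x\cdot\theta)\,d\theta$. For every $\nu\in\Pc_2(\R^d)$ there is a unique solution in $C([0,\infty),\Pc_2(\R^d))$ with $\rho_0=\nu$, and $\rho_t=Y_t\#\nu$, where $Y_t$ is the flow map of $v$. This is~\cite[Lemma C.3 and Theorem C.4]{HSX}, whose proofs do not use~\eqref{Q}.

Let $\theta_0,\theta_1,\dots$ be independent uniform directions, independent of the initial data. The \emph{stochastic descent scheme} with step $\tau$ is
\begin{equation}\label{eq:scheme}
\mu_{m+1}=\big(x\mapsto x-\tau\theta_m\,w^{\theta_m}_{\mu_m}(x\cdot\theta_m)\big)\#\mu_m .
\end{equation}
When $\mu_0=\frac1n\sum_i\delta_{x_0^i}$, this is the particle scheme of~\cite[Subsection 3.2]{HSX} with exact convolutions.

\subsection{Entropy balance}

\begin{lemma}\label{lem:basic}
There is $C=C(k,\eps)$ such that, for all $\mu\in\Pc_2(\R^d)$ and $\theta\in\Sp$,
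\begin{gather}
\int\big(\nabla_\theta U(x)\,w(x\cdot\theta)-w'(x\cdot\theta)\big)\,d\mu=\I_\theta(\mu),\label{eq:stein}\\
\|u\|_{L^2}+\|w\|_\infty+\|w'\|_\infty\le C\,\I_\theta(\mu)^{1/2},\qquad
\|u\|_\infty+\I_\theta(\mu)^{1/2}\le C(1+\sigma_\theta(\mu)).\label{eq:bounds}
\end{gather}
In addition,
\begin{equation}\label{eq:score}
\pi\big(e^{|\nabla U|^2/4L}\big)\le2^{d/2},\qquad \sigma_\theta(\mu)^2\le4L(1+\F(\mu)).
\end{equation}
\end{lemma}

\begin{proof}
Since $k$ is even, Fubini's theorem turns the left side of~\eqref{eq:stein} into $\int uh\,dp$. We have $k,k'\in L^2\cap L^\infty$, so $\|h\|_{L^2}+\|h\|_\infty\le C(1+\sigma_\theta)$. Together with $g\ge\eps$ and the Cauchy--Schwarz inequality, this gives~\eqref{eq:bounds}.

For $z\in\R^d$, the bound $U(x-z)\le U(x)-z\cdot\nabla U(x)+L|z|^2/2$ gives $\pi(e^{z\cdot\nabla U})\le e^{L|z|^2/2}$. Averaging over $z\sim N(0,(2L)^{-1}I)$ yields the first claim in~\eqref{eq:score}. Averaging along the line $\R\theta$ instead yields $\pi(e^{|\nabla_\theta U|^2/4L})\le\sqrt2$, and the entropy inequality gives the second claim.
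\end{proof}

By Liouville's formula, $\pi(Y_t)\det\nabla Y_t=\pi\exp\int_0^t(\A v_s)(Y_s)\,ds$. Hence, for every $\tilde\nu\in\Pc_2(\R^d)$ with $\F(\tilde\nu)<\infty$,
\begin{equation}\label{eq:transport}
\F(Y_t\#\tilde\nu)=\F(\tilde\nu)-\int_0^t\!\!\int(\A v_s)(Y_s)\,d\tilde\nu\,ds .
\end{equation}
For $\tilde\nu=\nu$, the inner integral equals $\I(\rho_s)$ by~\eqref{eq:stein}. We recover the identity of~\cite[Proposition 5.12]{HSX}:
\begin{equation}\label{eq:balance}
\F(\rho_t)+\int_0^t\I(\rho_s)\,ds=\F(\nu).
\end{equation}
Its discrete counterpart holds for every sequence of directions.

\begin{lemma}\label{lem:descent}
There is $c_*=c_*(L,k,\eps)>0$ such that, if $\mu_0=\nu\in\Pc_2(\R^d)$ and $0<\tau\le c_*(1+\F(\nu))^{-1/2}$, then $\F(\mu_{m+1})\le\F(\mu_m)-\frac\tau2\I_{\theta_m}(\mu_m)$ for all $m$.
\end{lemma}

\begin{proof}
Assume inductively that $\F(\mu_m)\le\F(\nu)$. By Lemma~\ref{lem:basic}, $\tau\|w'\|_\infty\le\frac12$ if $c_*$ is small. The map in~\eqref{eq:scheme} is then a diffeomorphism with Jacobian $1-\tau w'$. Using $\log(1-z)\ge-z-z^2$ for $|z|\le\frac12$, and then~\eqref{eq:stein},
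\begin{align*}
\F(\mu_m)-\F(\mu_{m+1})&=\int\big(U(x)-U(x-\tau\theta_mw)+\log(1-\tau w')\big)\,d\mu_m\\
&\ge\tau\I_{\theta_m}(\mu_m)-\tau^2\big(\tfrac L2\|w\|_\infty^2+\|w'\|_\infty^2\big).
\end{align*}
The claim follows from~\eqref{eq:bounds} after decreasing $c_*$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

\subsection{Long-time convergence}

We measure the speed of convergence by the total time spent away from the target. For the flow and for the scheme, respectively, let
\[
\T(\delta):=\big|\{t\ge0:\W_1(\rho_t,\pi)>\delta\}\big|,\qquad
\T_\tau(\delta):=\tau\,\E\,\#\{m\ge0:\W_1(\mu_m,\pi)>\delta\}.
\]
These quantities bound the (expected) time needed to reach accuracy $\delta$, and they also count every later excursion.

\begin{theorem}\label{thm:main}
Suppose that $\hat k$ has no zeros, and let $\nu\in\Pc_2(\R^d)$ satisfy $\F(\nu)<\infty$. Start~\eqref{eq:flow} and~\eqref{eq:scheme} from $\nu$, with a fixed step $\tau\le c_*(1+\F(\nu))^{-1/2}$.
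\begin{enumerate}[\rm(i)]
\item $\rho_t\to\pi$ weakly as $t\to\infty$, and almost surely $\mu_m\to\pi$ weakly as $m\to\infty$.
\item Under~\eqref{Q}, $\T(\delta)\le2\F(\nu)\,\Psi(e^{C/\delta^2})$.
\item Under~\eqref{C}, $\T(\delta)\le2\F(\nu)\,\Psi(C/\delta)$. For a Gaussian kernel this gives $\T(\delta)\le e^{C/\delta^2}$.
\item Under~\eqref{C}, if $k$ has order $r$ and $0<\alpha<1/(2r+d-3)$, then $\T(\delta)\le C\delta^{-1/\alpha}$.
\end{enumerate}
The bounds hold for all $\delta\in(0,1]$, and also for $\T_\tau$. The constants depend only on $d,U,k,\eps,\alpha$ and an upper bound for $\F(\nu)$.
\end{theorem}

Part (i) contains~\cite[Theorem 5.9]{HSX}. It extends that theorem to heavy-tailed targets, and shows that neither a fixed step nor the sampling of directions causes a bias. Part (ii) has exactly the hypotheses of that theorem. The proof rests on the following inequalities, which also apply to discrete measures. They are proved in Appendix~\ref{app:static}.

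\begin{proposition}\label{prop:static}
Suppose that $\hat k$ has no zeros. Let $\mu,\mu_j\in\Pc_2(\R^d)$ and $N\ge2$.
\begin{enumerate}[\rm(i)]
\item If $(\mu_j)$ is tight and $\I(\mu_j)\to0$, then $\mu_j\to\pi$ weakly.
\item Under~\eqref{Q}, $\I(\mu)\le1/\Psi(N)$ implies $\W_1(\mu,\pi)\le C\mo(\mu)/\sqrt{\log N}$.
\item Under~\eqref{C}, $\I(\mu)\le1/\Psi(N)$ implies $\W_1(\mu,\pi)\le C\mo(\mu)/N$.
\item Under~\eqref{C}, if $k$ has order $r$ and $0<\alpha<1/(2r+d-3)$, then $\W_1(\mu,\pi)\le C\mo(\mu)\I(\mu)^\alpha$.
\end{enumerate}
The constants depend only on $d,U,k,\eps$ and $\alpha$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The direction $\theta_m$ is independent of $\mu_m$. Hence~\eqref{eq:balance} and Lemma~\ref{lem:descent} give
\begin{equation}\label{eq:budget}
\int_0^\infty\I(\rho_t)\,dt\le\F(\nu),\qquad \tau\,\E\sum_{m\ge0}\I(\mu_m)\le2\F(\nu).
\end{equation}
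They also show that all $\rho_t$ and $\mu_m$ lie in the tight set $\{\F\le\F(\nu)\}$. Almost surely $\I(\mu_m)\to0$, so $\mu_m\to\pi$ by Proposition~\ref{prop:static}(i).

For the flow, let $t_j\to\infty$. Since $\int_{t_j}^\infty\I(\rho_t)\,dt\to0$, there are $s_j$ with $|s_j-t_j|\to0$ and $\I(\rho_{s_j})\to0$. Thus $\rho_{s_j}\to\pi$. By Lemma~\ref{lem:basic} the velocity is bounded uniformly in space and time, so $\rho_{t_j}\to\pi$ as well.

Under~\eqref{Q}, the entropy inequality with $f=a|x|^2/2$ bounds $\mo$ on $\{\F\le\F(\nu)\}$. On this set, by Proposition~\ref{prop:static}, $\W_1(\mu,\pi)>\delta$ forces $\I(\mu)$ to exceed $1/\Psi(e^{C/\delta^2})$, $1/\Psi(C/\delta)$ or $(\delta/C)^{1/\alpha}$ in the three respective cases. Chebyshev's inequality and~\eqref{eq:budget} finish the proof.
\end{proof}

The same argument gives rates in $t$. The set $E=\{t\ge2:\I(\rho_t)>1/t\}$ satisfies $\int_Edt/t\le\F(\nu)$. Under~\eqref{C}, for all $t\ge2$ outside $E$, we have $\W_1(\rho_t,\pi)\le C/\sqrt{\log t}$ for a Gaussian kernel and $\W_1(\rho_t,\pi)\le Ct^{-\alpha}$ for a kernel of order $r$.

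\subsection{Lower bounds}

The slow rate for Gaussian kernels is a property of the flow, even for the simplest target.

\begin{theorem}\label{thm:lower}
Let $\pi=\gamma$, and let $k$ be Gaussian or of order $r$. There is $c=c(d,k,\eps)>0$ such that, for every small $\delta>0$, some smooth initial density $\nu\le2\gamma$ satisfies
\[
\T(\delta)\ge e^{c/\delta^2}\quad\text{if $k$ is Gaussian},\qquad
\T(\delta)\ge c\,\delta^{-\lfloor r+(d-5)/2\rfloor}\quad\text{if $k$ has order $r$}.
\]
\end{theorem}

Here $\F(\nu)\le\log2$. So, for a Gaussian kernel, the worst case of $\log\T(\delta)$ over $\{\F\le\log2\}$ is exactly of order $\delta^{-2}$.

\begin{proof}
Let $\chi_0=1$ if $k$ is Gaussian and $\chi_0=\chi$ otherwise. Take $\nu=(1+\chi_0\sin Nx_1)\gamma$ with $N$ large. Testing with $N^{-1}\sin Nx_1$ gives $\W_1(\nu,\gamma)\ge3\delta$, where $\delta:=c_0/N$ and $c_0=c_0(d)>0$.

\emph{Entropy comparison.} Let $G_s=(\A v_s)\circ Y_s$ and $\ell(t)=\int_0^t\I(\rho_s)^{1/2}ds$. We transport $\gamma$ by the flow map that $\nu$ generates. Since $\F(Y_t\#\gamma)\ge0$, formula~\eqref{eq:transport} gives $\int_0^t\gamma(G_s)\,ds\le0$. Since $\nu(G_s)=\I(\rho_s)$, it follows that
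\begin{equation}\label{eq:compare}
\frac{\ell(t)^2}{t}\le\int_0^t\I(\rho_s)\,ds\le\int_0^t\!\!\int G_s\,\chi_0\sin(Nx_1)\,d\gamma\,ds .
\end{equation}
We will find $Q$ and $\zeta$ such that $\|v_s\|_\infty\le Q\,\I(\rho_s)^{1/2}$ and
\begin{equation}\label{eq:osc}
\Big|\int G_s\,\chi_0\,e^{iNx_1}d\gamma\Big|\le\zeta\,\I(\rho_s)^{1/2}\qquad\text{as long as }Q\ell(s)\le\delta .
\end{equation}
While $Q\ell(t)\le\delta$, \eqref{eq:compare} then gives $\ell(t)\le\zeta t$. By continuity, $Q\ell(t)\le\delta$ for all $t\le\delta/(Q\zeta)$. Up to that time no point has moved by more than $\delta$, so $\W_1(\rho_t,\gamma)\ge2\delta$. Therefore $\T(\delta)\ge\delta/(Q\zeta)$.

\emph{Gaussian kernel.} Put $y=N/(1+8b^{-2})$ and assume $y\ge1$. We have $|k(p+iq)|=e^{q^2/2b^2}k(p)$. By the $L^2$ bound on $u^\theta$ in~\eqref{eq:bounds}, $v_s$ extends to an entire function on $\mathbb C^d$ with
\[
|v_s(z)|+|\nabla\cdot v_s(z)|\le Q\,\I(\rho_s)^{1/2}\quad\text{for }|\mathrm{Im}\,z|\le2y,\qquad Q:=Cy\,e^{2y^2/b^2}.
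\]
While $Q\ell(s)\le\delta\le\frac12$, complex trajectories starting in $\{|\mathrm{Im}\,z|<3y/2\}$ move by at most $\delta$. On this set $Y_s$ and $G_s$ are therefore holomorphic, and $|G_s(z)|\le(2+|z|)Q\,\I(\rho_s)^{1/2}$. Shifting the contour from $x_1$ to $x_1+iy$ proves~\eqref{eq:osc} with $\zeta=CyQe^{-Ny+y^2/2}$. Our choice of $y$ gives $Q\zeta\le Cy^3e^{-Ny/2}$, and the first bound follows.

\emph{Kernel of order $r$.} Let $j=\lfloor r+(d-1)/2\rfloor$, so that $j>d/2+1$. For $\varphi\in C_c^\infty(B_6;\R^d)$, the Fourier slice identity and~\eqref{eq:bounds} give
\[
\Big|\int v_s\cdot\varphi\,dx\Big|^2\le C\,\I(\rho_s)\int|\hat k(|\xi|)|^2|\hat\varphi(\xi)|^2|\xi|^{1-d}d\xi\le C\,\I(\rho_s)\|\varphi\|_{H^{-j}}^2 .
\]
For $|\xi|\le1$ we used that $|\hat\varphi(\xi)|\le C\|\varphi\|_{H^{-j}}$, by the support condition. By duality, $\tilde v_s=\chi_2v_s$ satisfies $\|\tilde v_s\|_{H^j}\le C\I(\rho_s)^{1/2}$.

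We recall two facts, valid for $j>d/2+1$; see~\cite{BV,IKT}. The flow map of a field in $L^1([0,t];H^j)$ is a continuous curve in $\mathrm{id}+H^j$. If $\|Y-\mathrm{id}\|_{H^j}$ is small enough, then $\|f\circ Y\|_{H^i}\le C\|f\|_{H^i}$ for $0\le i\le j$. By a continuity argument, the flow map of $\tilde v$ stays within $C\ell(s)$ of the identity in $H^j$ while $\ell(s)$ is small. During that time it agrees with $Y_s$ on $B_3$, so $\|G_s\|_{H^{j-1}(B_3)}\le C\I(\rho_s)^{1/2}$. Integrating by parts $j-1$ times proves~\eqref{eq:osc} with $Q=C$ and $\zeta=CN^{1-j}$. Thus $\T(\delta)\ge cN^{j-2}$.
\end{proof}

\subsection{Stochastic descent with finitely many particles}\label{sec:particles}

We now run~\eqref{eq:scheme} from $n$ independent samples of a density $\nu$. Write $X_m=(x_m^1,\dots,x_m^n)$ for the configuration and $\mu_m^n$ for its empirical measure. For $H\ge1$ let
\[
\eta_H:=\mathbb P\Big(\frac1n\sum_{i=1}^n\log\frac{\nu}{\pi}(x_0^i)>H\Big).
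\]
Then $\eta_H=0$ if $\nu\le e^H\pi$, and $\eta_H\to0$ as $n\to\infty$ if $H>\F(\nu)$.

\begin{theorem}\label{thm:particles}
There is $C=C(L,k,\eps)$, independent of $d$, with the following property. Let $n,M\ge1$, $H\ge1$ and $\eta\in(0,1)$, and put $\lambda=\log(8M/\eta)$ and $S=\lambda\sqrt{1+H/d}$. If $\tau\le1/(CS)$ and $T:=M\tau\le nd$, then with probability at least $1-\eta-\eta_H$,
\begin{equation}\label{eq:particles}
\frac1M\sum_{m<M}\I(\mu_m^n)\le C\Big(\frac{H+S\lambda}{T}+\frac Sn\Big).
\end{equation}
Under~\eqref{Q} we also have, on the same event, $\max_{m<M}\mo(\mu_m^n)\le C'(H+(ST+\lambda)/n)$, where $C'=C'(d,U,k,\eps)$.
\end{theorem}

Suppose that $H=O(d)$. Up to logarithmic factors, the average dissipation then falls below $\delta$ with $1/\delta$ particles and $d/\delta$ steps of size one. This agrees with the observation in~\cite[Section 4]{HSX} that stable step sizes do not shrink as $d$ grows. The dimension enters when dissipation is converted into distance, as it must: $\pi$ has a bounded density, so every measure with $n$ atoms is at $\W_1$-distance at least $cn^{-1/d}$ from $\pi$.

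\begin{corollary}\label{cor:particles}
Suppose that~\eqref{Q} holds, $\hat k$ has no zeros, and $\F(\nu)<\infty$. Let $H=\F(\nu)+1$ and $n\ge3$. Run $n$ steps of size $\tau=c/\log n$, where $c=c(L,k,\eps,H/d)>0$ is small. Then $\frac1n\sum_{m<n}\W_1(\mu_m^n,\pi)\to0$ in probability. If~\eqref{C} holds, $k$ has order $r$, and $0<\alpha<1/(2r+d-3)$, then with probability at least $1-1/n-\eta_H$,
\[
\frac1n\sum_{m<n}\W_1(\mu_m^n,\pi)\le Cn^{-\alpha},
\]
where $C$ does not depend on $n$. For $r=4$ any $\alpha<1/(d+5)$ is allowed.
\end{corollary}

To prove the theorem, let $\Pi=\pi^{\otimes n}$ and let $\Phi_\theta:(\R^d)^n\to(\R^d)^n$ be one step in direction $\theta$. We regard $\I_\theta$ and $\sigma_\theta$ as functions of the configuration. The next lemma says that $\Phi_\theta$ expands $\Pi$-volume wherever $\I_\theta$ is much larger than $1/n$.

\begin{lemma}\label{lem:volume}
There is $C_0=C_0(L,k,\eps)$ such that, if $Z\ge1$ and $\tau\le1/(C_0Z)$, then for all $\theta$ and all measurable $f\ge0$,
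\[
\int_{\{\sigma_\theta\le Z\}}f\circ\Phi_\theta\;\exp\Big(\frac{n\tau}2\I_\theta-C_0\tau Z\Big)\,d\Pi\le\int f\,d\Pi .
\]
\end{lemma}

\begin{proof}
The map $\Phi_\theta$ fixes the components orthogonal to $\theta$. Freeze them, and let $q_i=x^i\cdot\theta$ and $s_i=\nabla_\theta U(x^i)$. Then $s_i$ is an $L$-Lipschitz function of $q_i$, and $\Phi_\theta$ acts by $q\mapsto q-\tau W(q)$, where $W_i(q)=w(q_i)$. Since $W$ is a $C^1$ function of $(q,s)$, the map $\Phi_\theta$ is locally Lipschitz. Almost everywhere,
\begin{equation}\label{eq:J}
J:=DW=\mathrm{diag}(w'(q_i))+K,\qquad K_{ij}=\int k(q_i-p)\,\partial_{q_j}u(p)\,dp,
\end{equation}
where
\[
\partial_{q_j}u(p)=\frac{-k''(p-q_j)+(u(p)-s_j)\,k'(p-q_j)+s_j'\,k(p-q_j)}{n\,g(p)} .
\]
By~\eqref{eq:bounds}, $|K_{ij}|\le C(1+\sigma_\theta+|s_j|)/n$. As $\sigma_\theta^2=\frac1n\sum_js_j^2$, we obtain
\begin{equation}\label{eq:Jbound}
|\tr K|+\|K\|_{\rm HS}+\|J\|\le C(1+\sigma_\theta).
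\end{equation}

We claim that $\Phi_\theta$ is injective on $\{\sigma_\theta\le Z\}$. Two configurations in this set with the same image have the same orthogonal components. By~\eqref{eq:bounds}, their projections satisfy $\max_i|q_i-\tilde q_i|\le C\tau Z\le1$ if $C_0$ is large. Hence $\sigma_\theta\le Z+2L$ on a convex neighborhood of the segment $[q,\tilde q]$. By~\eqref{eq:Jbound}, $\tau W$ is $\frac12$-Lipschitz there, which forces $q=\tilde q$.

If $\tau\|J\|\le\frac12$, the power series of the logarithm and the bound $|\tr J^l|\le\|J\|_{\rm HS}^2\|J\|^{l-2}$ for $l\ge2$ give $\log\det(I-\tau J)\ge-\tau\tr J-\tau^2\|J\|_{\rm HS}^2$. Combining this with Taylor's formula for $U$ and with~\eqref{eq:stein}, we find
\begin{equation}\label{eq:onestep}
\log\frac{\Pi(\Phi_\theta)\det D\Phi_\theta}{\Pi}\ge n\tau\I_\theta-\tau\tr K-\tau^2\Big(\frac L2\sum_iw(q_i)^2+2\sum_iw'(q_i)^2+2\|K\|_{\rm HS}^2\Big).
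\end{equation}
On $\{\sigma_\theta\le Z\}$ the last bracket is at most $Cn\I_\theta+CZ^2$. For large $C_0$ the right side is thus at least $\frac{n\tau}2\I_\theta-C_0\tau Z$. The area formula for injective locally Lipschitz maps concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Let $Z=C_1S$, where $C_1\ge1$ satisfies $16L(2+C_0C_1)\le C_1^2$, and assume $\tau\le1/(C_0Z)$. Let $E_m$ be the event that $\sum_i\log(\nu/\pi)(x_0^i)\le nH$ and that $\sigma_{\theta_l}(\mu_l^n)\le Z$ for all $l<m$. Restricted to $E_0$, the law of $X_0$ is at most $e^{nH}\Pi$. Condition on the directions and apply Lemma~\ref{lem:volume} $m$ times. For $m\le M$ and $f\ge0$ this gives
\begin{equation}\label{eq:master}
\E\Big[\mathbf 1_{E_m}f(X_m)\exp\Big(\frac{n\tau}2\sum_{l<m}\I_{\theta_l}(\mu_l^n)\Big)\Big]\le e^{nH+C_0ZT}\int f\,d\Pi .
\end{equation}

\emph{The event $E_M$ is likely.} Let $D_m=\frac1d\int|\nabla U|^2d\mu_m^n$. Use~\eqref{eq:master} with $f=\exp(\sum_i|\nabla U(x^i)|^2/4L)$, then~\eqref{eq:score} and Markov's inequality. On $E_m$, outside an event of probability $e^{-\lambda}$, we get $ndD_m/4L\le nH+C_0ZT+nd+\lambda$. Since $T\le nd$ and $\lambda\ge1$, this implies
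\begin{equation}\label{eq:Dm}
4\lambda D_m\le16L\lambda\,(1+H/d+\lambda+C_0Z)\le16L(2+C_0C_1)S^2\le Z^2 .
\end{equation}
For a unit vector $e$ and a uniform $\theta$, the even moments of $\sqrt d\,\theta\cdot e$ are at most those of $N(0,1)$. Hence $\fint\exp(d(\theta\cdot e)^2/4)\,d\theta\le\sqrt2$. If $D_m>0$, then $\sigma_\theta(\mu_m^n)^2/D_m$ is a convex combination of terms $d(\theta\cdot e)^2$, so Jensen's inequality gives $\fint\exp(\sigma_\theta^2/4D_m)\,d\theta\le\sqrt2$. Consequently, whenever~\eqref{eq:Dm} holds,
\begin{equation}\label{eq:tail}
\mathbb P\big(\sigma_{\theta_m}(\mu_m^n)^2>z\;\big|\;X_0,\theta_0,\dots,\theta_{m-1}\big)\le\sqrt2\,e^{-\lambda z/Z^2},\qquad z\ge0 .
\end{equation}
Take $z=Z^2$ and argue by induction on $m$. Outside an event of probability $\eta_H+3Me^{-\lambda}$, the event $E_M$ occurs and~\eqref{eq:Dm} holds for all $m<M$.

\emph{Dissipation in the sampled directions.} Use~\eqref{eq:master} with $f=1$ and $m=M$. Outside a further event of probability $e^{-\lambda}$,
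\begin{equation}\label{eq:sampled}
\frac\tau2\sum_{m<M}\I_{\theta_m}(\mu_m^n)\le H+\frac{C_0ZT+\lambda}{n}.
\end{equation}

\emph{Averaging over directions.} By~\eqref{eq:bounds}, $\I_\theta\le C_2(1+\sigma_\theta^2)$. Let $V_m=\min\{1,\I_{\theta_m}(\mu_m^n)/(2C_2Z^2)\}$, and let $\bar V_m$ be its average over $\theta_m$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{l<m}(\bar V_l/2-V_l)$ is a supermartingale. So $\sum_{m<M}\bar V_m\le2\sum_{m<M}V_m+2\lambda$ outside an event of probability $e^{-\lambda}$. Integrating~\eqref{eq:tail} over $z\ge Z^2$ gives
\[
\I(\mu_m^n)\le2C_2Z^2\bar V_m+C_2\fint(\sigma_\theta(\mu_m^n)^2-Z^2)_+\,d\theta\le2C_2Z^2\bar V_m+\frac{C_2Z^2}{M}.
\]
Hence $\sum_{m<M}\I(\mu_m^n)\le2\sum_{m<M}\I_{\theta_m}(\mu_m^n)+5C_2Z^2\lambda$. Multiply by $\tau/T=1/M$, and use~\eqref{eq:sampled} and $\tau Z\le1/C_0$. This proves~\eqref{eq:particles}.

Under~\eqref{Q}, the moment bound follows from~\eqref{eq:master} with $f=\exp(\frac a2\sum_i|x^i|^2)$, outside an event of probability $Me^{-\lambda}$. All the excluded events together have probability at most $\eta_H+(4M+2)e^{-\lambda}\le\eta_H+\eta$.
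\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Take $M=n$ and $\eta=1/n$ in Theorem~\ref{thm:particles}. With the stated probability, $\max_{m<n}\mo(\mu_m^n)\le C$ and the average dissipation is at most $C(\log n)^3/n$. For fixed $N$, the fraction of iterates with $\I(\mu_m^n)>1/\Psi(N)$ then tends to zero. Since $\W_1(\mu_m^n,\pi)\le C$, Proposition~\ref{prop:static}(ii) gives the first claim. For the second, use Proposition~\ref{prop:static}(iv) with an exponent slightly larger than $\alpha$, and Jensen's inequality.
\end{proof}

\subsection{Last-iterate convergence for the Gaussian target}\label{sec:gauss}

In this subsection $\pi=\gamma$, the kernel is Gaussian with bandwidth $b\le1$, and $\eps=0$. For an empirical measure, $g^\theta$ is still positive and $u^\theta$ grows at most linearly. Thus $w^\theta$ is well defined and~\eqref{eq:stein} holds. Besides~\eqref{eq:scheme}, we consider the continuous-time system
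\begin{equation}\label{eq:ode}
\dot x^i(t)=-\fint\theta\,w^\theta_{\mu^n(t)}(x^i(t)\cdot\theta)\,d\theta,\qquad \mu^n(t)=\frac1n\sum_i\delta_{x^i(t)} .
\end{equation}
With $\beta=1+b^2$, define the sliced and smoothed divergence
\[
\G_\theta(\mu)=\beta\,\mathrm{KL}\big(k*R^\theta\mu\,\big|\,N(0,\beta)\big),\qquad\G(\mu)=\fint\G_\theta(\mu)\,d\theta .
\]
Smoothed entropies of a related kind underlie blob methods~\cite{CCP}.

\begin{theorem}\label{thm:gauss}
There is a universal constant $C$ with the following property. Let $n\ge2$, and let the initial particles be independent with law $\nu$, where $\F(\nu)<\infty$. Then~\eqref{eq:ode} is globally well posed and, for every $t>0$,
\begin{equation}\label{eq:gauss1}
\E\sup_{s\ge t}\G(\mu^n(s))\le\frac{\F(\nu)}t+\frac{C\sqrt{\log n}}{b^4n}.
\end{equation}
Put $\Lambda=Cb^{-2}\log n$. If $\tau\le1/\Lambda$, $M\ge1$ and $T=M\tau$, then the scheme~\eqref{eq:scheme} satisfies
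\begin{equation}\label{eq:gauss2}
\E\,\G(\mu_M^n)\le\Big(1+\frac{\Lambda\tau T}{d}\Big)\Big(\frac{\F(\nu)}T+\frac{C\sqrt{\log n}}{b^4n}\Big).
\end{equation}
\end{theorem}

To read these bounds in a metric, let $\mathcal{SW}(\mu,\gamma)^2=\fint\W_2(R^\theta\mu,R^\theta\gamma)^2d\theta$. Talagrand's inequality~\cite{BGL} gives $\W_2(k*R^\theta\mu,N(0,\beta))^2\le2\G_\theta(\mu)$, and convolution with $k$ moves a measure by at most $b$ in $\W_2$. Hence $\mathcal{SW}(\mu,\gamma)^2\le8b^2+4\G(\mu)$. For $b=n^{-1/6}$, \eqref{eq:gauss1} yields
\[
\E\sup_{s\ge t}\mathcal{SW}(\mu^n(s),\gamma)^2\le\frac{4\F(\nu)}t+\frac{C\sqrt{\log n}}{n^{1/3}}
\]
in every dimension. Likewise, if $\F(\nu)=O(d)$, then by~\eqref{eq:gauss2} the last iterate has $\E\,\mathcal{SW}^2\le\delta$ with $\delta^{-3}$ particles and $d\delta^{-3}$ steps of size $\delta^2$, up to constants and powers of $\log(1/\delta)$. Since $|(d^{-1}\int|x|^2d\mu)^{1/2}-1|\le\mathcal{SW}(\mu,\gamma)$, the particles do not collapse toward the origin, even when $n\ll d$.

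The proof rests on the fact that each step is a gradient step for $\G_\theta$. We keep the notation of Lemma~\ref{lem:volume}.

\begin{lemma}\label{lem:gauss}
For every $\theta$ and every configuration, $W=\nabla_q(n\G_\theta)$ and $2\G_\theta\le\I_\theta$. The matrices in~\eqref{eq:J} satisfy, with universal constants,
\[
0\le K\le2b^{-2}I,\qquad\|J\|\le Cb^{-2}\log n,\qquad\tr K\le\frac n8\I_\theta+Cb^{-4}\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
Write $k_i=k(\cdot-q_i)$, so that $g=\frac1n\sum_ik_i$. Here $s_i=q_i$, and $q_ik_i(p)=pk_i(p)+b^2k_i'(p)$. Hence $h=\beta g'+pg$. If $g_*$ is the density of $N(0,\beta)$, this says that
\[
u=\beta\,\big(\log(g/g_*)\big)' .
\]
An integration by parts gives $\partial_{q_i}(n\G_\theta)=\int k_iu\,dp=w(q_i)$. The Gaussian logarithmic Sobolev inequality~\cite{BGL} states that $\int g\log(g/g_*)\le\frac\beta2\int|(\log(g/g_*))'|^2g$, which is $2\G_\theta\le\I_\theta$.

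Next, $\partial_{q_j}u=-\beta(k_j'/ng)'$, so that
\[
K_{ij}=\beta\int\frac{k_i'k_j'}{\sum_lk_l}\,dp .
\]
This is a Gram matrix. Since $(\sum_ia_ik_i')^2\le(\sum_ik_i)(\sum_ia_i^2k_i'^2/k_i)$ and $\int k'^2/k=b^{-2}$, we have $0\le K\le2b^{-2}I$.

For the diagonal part of $J$, write $w'=1+\beta\,k''*\log(g/k(0))$. From $k_i/n\le g\le k(0)$ we get $|\log(g(q_i+z)/k(0))|\le\log n+z^2/2b^2$. Therefore $|w'(q_i)|\le Cb^{-2}\log n$.

It remains to bound $\tr K=\beta\int(\sum_ik_i'^2)/(\sum_ik_i)\,dp$. Let $R=8/b+\sqrt{8\log n}$. On $\{|p|\le2R\}$ we bound the integrand by $\sup k'^2/k\le b^{-3}$. On $\{|p|>2R\}$ we bound it by $\sum_ik_i'^2/k_i$. In that region a particle with $|q_i|\le R$ contributes at most $Cb^{-2}e^{-R^2/8}$ to the integral, and any other particle contributes at most $b^{-2}$. The number of these other particles is at most $2n\int_{|p|>R}g$. Since $\int_{|p|>R}g_*\le e^{-R^2/4}$, the entropy inequality relative to $g_*$ gives
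\[
\frac{R^2}8\int_{|p|>R}g\,dp\le\frac{\G_\theta}\beta+e^{-R^2/8}.
\]
Altogether,
\[
\tr K\le\frac{8R}{b^3}+\frac{Cne^{-R^2/8}}{b^2}+\frac{16n}{b^2R^2}\G_\theta\le Cb^{-4}\sqrt{\log n}+\frac n8\I_\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $\Gamma=b^{-4}\sqrt{\log n}$. Choose the constant in $\Lambda$ so that $\Lambda\ge2\|J\|$ everywhere and $\Lambda\ge10b^{-2}$. For $\tau\le1/\Lambda$, the map $\Phi_\theta$ is then a diffeomorphism, and~\eqref{eq:onestep} holds everywhere with $L=1$. The Cauchy--Schwarz inequality gives $w^2\le k*u^2$ and $(w')^2\le b^{-2}k*u^2$. Together with Lemma~\ref{lem:gauss}, this yields
\[
\sum_iw(q_i)^2\le n\I_\theta,\qquad\sum_iw'(q_i)^2\le nb^{-2}\I_\theta,\qquad\|K\|_{\rm HS}^2\le2b^{-2}\tr K .
\]
The right side of~\eqref{eq:onestep} is therefore at least $\frac34n\tau\I_\theta-2\tau\tr K\ge\frac12n\tau\I_\theta-C\tau\Gamma$. For fixed directions, a change of variables gives
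\[
\int\exp\Big(\frac{n\tau}2\sum_{m<M}\I_{\theta_m}(\mu_m^n)-CT\Gamma\Big)\,d\Pi(X_0)\le1 .
\]
Apply the entropy inequality to $\nu^{\otimes n}$ and $\Pi$, and average over the directions. We obtain
\begin{equation}\label{eq:gaussbudget}
\tau\sum_{m<M}\E\,\G(\mu_m^n)\le\frac\tau2\sum_{m<M}\E\,\I(\mu_m^n)\le\F(\nu)+\frac{CT\Gamma}n .
\end{equation}

We next show that $\G$ is almost monotone. By Lemma~\ref{lem:gauss}, the increment $X_{m+1}-X_m$ has conditional mean $-\tau\nabla(n\G)(X_m)$. So the first-order term in the Taylor expansion of $\G$ has nonpositive mean. The increment changes the projections onto a direction $\omega$ by $-\tau(\omega\cdot\theta_m)W$, where $|W|^2\le n\I_{\theta_m}$. The Hessian of $n\G_\omega$ in these projections has norm at most $\Lambda$, and $\fint(\omega\cdot\theta_m)^2d\omega=1/d$. Hence
\[
\E\,\G(\mu_{m+1}^n)\le\E\,\G(\mu_m^n)+\frac{\Lambda\tau^2}{2d}\E\,\I(\mu_m^n).
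\]
Sum this from $m$ to $M-1$, and average over $m<M$. Then~\eqref{eq:gaussbudget} gives~\eqref{eq:gauss2}.

The system~\eqref{eq:ode} is $\dot X=-\nabla(n\G)(X)$. Its right side is $C^1$ and globally Lipschitz, and $\G$ is nonincreasing along solutions. The divergence of this field with respect to $\Pi$ is $\fint(n\I_\theta-\tr K)\,d\theta\ge n\G-C\Gamma$. Liouville's formula and the entropy inequality give $\E\int_0^t\G(\mu^n(s))\,ds\le\F(\nu)+Ct\Gamma/n$. Monotonicity now yields~\eqref{eq:gauss1}.
\end{proof}

\appendix
\section{From dissipation to distance}\label{app:static}

Here we prove Proposition~\ref{prop:static}. Throughout, $\hat k$ has no zeros, $\mu\in\Pc_2(\R^d)$, and constants may depend on $d,U,k,\eps$. The first lemma is a quantitative form of the Fourier computation in~\cite[Lemma 5.10]{HSX}.

\begin{lemma}\label{lem:fourier}
For every Schwartz function $\varphi$,
\[
|\mu(\Lc\varphi)|^2\le C\,\I(\mu)\int\frac{|\xi|^{d+1}}{|\hat k(|\xi|)|^2}\,|\hat\varphi(\xi)|^2\,d\xi .
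\]
\end{lemma}

\begin{proof}
Let $\Xi(\xi)=\int\Lc e^{-i\xi\cdot x}d\mu(x)$. Direct computation gives $\hat k(s)\,\Xi(s\theta)=is\,\widehat{h^\theta}(s)$. By polar coordinates, Plancherel's theorem, and $g^\theta\le\|k\|_\infty+\eps$,
\[
\int|\hat k(|\xi|)|^2|\Xi(\xi)|^2|\xi|^{-d-1}d\xi\le C\fint\|h^\theta\|_{L^2}^2\,d\theta\le C\,\I(\mu).
\]
By Fourier inversion, $\mu(\Lc\varphi)$ is a constant multiple of $\int\hat\varphi(-\xi)\Xi(\xi)\,d\xi$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $\phi$ and $f$ be $1$-Lipschitz, with $\Lc\phi=f$ in distributions. For all $N,R\ge1$,
\[
|\mu(f)|\le C\Big(\frac1N+\int_{|x|>R}|x|\,d\mu+R^{d/2+2}\,\Theta(N)\,\I(\mu)^{1/2}\Big),\qquad
\Theta(N):=\max_{0\le s\le N}\frac{s^{(d+1)/2}}{(1+s)^3|\hat k(s)|}.
\]
If also $|\phi|,|f|\le1$, the middle term can be replaced by $\mu(|x|>R)$.
\end{lemma}

\begin{proof}
Subtract a constant so that $\phi(0)=0$. Testing the equation against $\chi$ shows that $|f(0)|\le C$. Interior estimates for $\Delta\phi=f+\nabla U\cdot\nabla\phi$ give $\|\phi\|_{H^2(B_{5R})}\le CR^{d/2+1}$. The right side of this equation then has $H^1(B_{5R})$ norm at most $CR^{d/2+2}$. Applying interior estimates again, we see that $\varphi=\chi_R\phi$ satisfies
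\[
\|\varphi\|_{H^3}\le CR^{d/2+2},\qquad\|\nabla\varphi\|_\infty\le C .
\]
The function $\Lc\varphi-f=(\chi_R-1)f+2\nabla\chi_R\cdot\nabla\phi+\phi\,\Lc\chi_R$ vanishes on $B_{2R}$, and $|\Lc\chi_R|\le C$. Hence $|\Lc\varphi-f|\le Ce_R$, where $e_R(x)=(|x|-R)_+$. In the bounded case we may take $e_R(x)=\min\{1,(|x|-R)_+\}$. In both cases $e_R$ is $1$-Lipschitz.

Let $\omega$ be a Schwartz function of integral one with $\hat\omega$ supported in $B_1$, and let $\omega_N=N^d\omega(N\cdot)$. Then
\[
\Lc(\omega_N*\varphi)(x)-(\omega_N*\Lc\varphi)(x)=\int\omega_N(y)\big(\nabla U(x-y)-\nabla U(x)\big)\cdot\nabla\varphi(x-y)\,dy,
\]
which is bounded by $C/N$. Since $f$ and $e_R$ are $1$-Lipschitz, $|\Lc(\omega_N*\varphi)-f|\le C/N+Ce_R$ at every point. Finally, Lemma~\ref{lem:fourier} gives $|\mu(\Lc(\omega_N*\varphi))|\le C\Theta(N)\|\varphi\|_{H^3}\I(\mu)^{1/2}$.
\end{proof}

Take $R=N$, and note that $\Theta(N)\le N^{(d-1)/2}\max_{|s|\le N}|\hat k(s)|^{-1}$. For $f$ as in Lemma~\ref{lem:lip} we get
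\begin{equation}\label{eq:crude}
\I(\mu)\le1/\Psi(N)\quad\Longrightarrow\quad|\mu(f)|\le C\mo(\mu)/N .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $P_t$ be the semigroup of the Langevin diffusion with generator $\Lc$. It is symmetric in $L^2(\pi)$.

\emph{Parts \textup{(i)} and \textup{(ii)}.} Let $\psi\in C_c^\infty(\R^d)$ with $|\psi|,|\nabla\psi|\le1$. We claim that $\Lip(P_t\psi)\le C$ for all $t$. For $t\le1$ this follows from Gr\"onwall's inequality. For $t\ge1$ it follows from $\|P_1(x,\cdot)-P_1(y,\cdot)\|_{\rm TV}\le C|x-y|$. The latter bound is a consequence of Girsanov's theorem and Pinsker's inequality, because adding $(1-t)(y-x)$ to the diffusion started at $x$ produces a drift error of at most $(1+L)|x-y|$.

For $A\ge1$, the function $\phi=\int_0^AP_t\psi\,dt$ solves $\Lc\phi=P_A\psi-\psi$. After division by $CA$, it satisfies the hypotheses of the bounded case of Lemma~\ref{lem:lip}.

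The spectral theorem gives $\pi(|\nabla P_A\psi|^2)\le1/A$. For $\ell\ge1$ we have $\pi\ge e^{-C\ell^2}$ on $B_\ell$, and so $\int_{B_\ell}|\nabla P_A\psi|^{d+1}dx\le Ce^{C\ell^2}/A$. By Morrey's inequality, the oscillation of $P_A\psi$ on $B_\ell$ is at most $Ce^{C\ell^2}A^{-1/(d+1)}$. Since $\pi(P_A\psi)=\pi(\psi)$,
\begin{equation}\label{eq:BL}
|\mu(\psi)-\pi(\psi)|\le|\mu(P_A\psi-\psi)|+Ce^{C\ell^2}A^{-1/(d+1)}+2(\mu+\pi)(|x|>\ell).
\end{equation}
For (i), take $\mu=\mu_j$ and bound the first term by Lemma~\ref{lem:lip}. Let $j\to\infty$, then $N,R\to\infty$, then $A\to\infty$, and finally $\ell\to\infty$.

For (ii), take $A=\sqrt N$ and $\ell^2=1+c\log N$ with $c$ small. By~\eqref{eq:crude} and~\eqref{eq:BL}, $|\mu(\psi)-\pi(\psi)|\le C\mo(\mu)/\log N$. If $\tilde\psi$ is smooth and $1$-Lipschitz with $\tilde\psi(0)=0$, apply this bound to $\psi=\chi_\ell\tilde\psi/(C\ell)$. The remainder $(1-\chi_\ell)\tilde\psi$ contributes at most $C\mo(\mu)/\ell$. Hence $\W_1(\mu,\pi)\le C\mo(\mu)(\ell/\log N+1/\ell)$, as claimed.

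\emph{Part \textup{(iii)}.} When $\nabla U$ is Lipschitz and~\eqref{C} holds, Eberle's contraction theorem~\cite{Ebe} gives $\W_1(P_t(x,\cdot),P_t(y,\cdot))\le Ce^{-ct}|x-y|$. So for $1$-Lipschitz $\psi$, the function $\phi=-\int_0^\infty(P_t\psi-\pi(\psi))\,dt$ is $C$-Lipschitz and solves $\Lc\phi=\psi-\pi(\psi)$. Consequently the first bound of Lemma~\ref{lem:lip}, and~\eqref{eq:crude}, hold with $\W_1(\mu,\pi)$ in place of $|\mu(f)|$.

\emph{Part \textup{(iv)}.} The case $\I(\mu)\ge1$ is trivial, and the case $\I(\mu)=0$ follows from (iii). Otherwise let $N=\I(\mu)^{-\alpha}$. Since $r>3$, we have $\alpha<1/(d+2)$, so $N^{d/2}\I(\mu)^{1/2}\le1/N$. We first show that the tail $\vartheta(R)=\int_{|x|>R}|x|\,d\mu$ is small already for $R$ much smaller than $N$.

Fix a smooth radial function $F$ that vanishes on $B_1$, whose radial derivative lies in $[0,1]$ and equals $1$ outside $B_2$. Let $F_R=RF(\cdot/R)$ for $R\ge1$. By~\eqref{C}, for all large $R$,
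\[
-\Lc F_R\ge\tfrac a2|x|\,\mathbf 1_{|x|>2R}-CR^{-1}\mathbf 1_{|x|>R}.
\]
The function $\chi_NF_R$ is supported in $B_{3N}$, and each of its derivatives of positive order is bounded uniformly in $N$ and $R$. Lemma~\ref{lem:fourier} therefore gives
\[
|\mu(\Lc(\chi_NF_R))|\le C\|\nabla(\chi_NF_R)\|_{H^{r+(d-1)/2}}\,\I(\mu)^{1/2}\le CN^{d/2}\I(\mu)^{1/2}\le C/N .
\]
We also have $|\Lc(\chi_NF_R)-\Lc F_R|\le C|x|\mathbf 1_{|x|>N}$. Thus, for large $R$,
\[
\vartheta(2R)\le CR^{-2}\vartheta(R)+C\mo(\mu)/N .
\]
Given $q\ge1$, iterate this from a radius at which $CR^{-2}\le2^{-q}$. We obtain $\vartheta(R)\le C_q\mo(\mu)(R^{-q}+1/N)$ for all $R\ge1$.

Now apply Lemma~\ref{lem:lip} as in (iii), with $R=N^{1/q}$. Since $\Theta(N)\le CN^{r+(d-5)/2}$,
\[
\W_1(\mu,\pi)\le C_q\frac{\mo(\mu)}N+CN^{\frac{d+4}{2q}+r+\frac{d-5}2-\frac1{2\alpha}} .
\]
As $1/\alpha>2r+d-3$, the last exponent is at most $-1$ when $q$ is large.
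\end{proof}

\end{document}
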